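\documentclass[11pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{The Entropic Projection of Relevance as a Triangular System:\\
A Short Proof of the Gibaru--Nyiri Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Layer-wise Relevance Propagation (LRP) shares the output of a neural network
among its inputs by a backward recursion. Gibaru and Nyiri proved that, for a
reference of either sign, the resulting flow is the unique minimizer of a
conditional relative entropy among the conservative flows. We give a shorter
proof of their theorem, under the same hypotheses, by taking one unknown per
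node instead of one per edge. The flows of zero entropy form a linear space,
and on this space the conservation constraints are a square triangular system
with unit diagonal. Existence, uniqueness, the backward recursion and the
conservation of the output are all read off this system. The only analytic
input is $\log s\le s-1$. The same computation gives the exact condition under
which the theorem survives a vanishing denominator, or a cycle in the graph.
\end{abstract}

\section{Introduction}
\label{sec:intro}

To explain a prediction of a neural network, one often asks how much of the
output is due to each input. Layer-wise Relevance Propagation
\citep{Bach2015} answers with a backward pass, in which every node divides
what it has received among its predecessors, in proportions given by a
\emph{reference} computed from the forward pass.

Two descriptions of this procedure matter here. The \emph{Markovian} one
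regards the proportions as transition weights. \citet{Zhang2016} express
non-negative relevances through the fundamental matrix $(\mathrm{Id}-Q)^{-1}$
of an absorbing chain, and \citet{Xiong2026} work with signed measures on
walks. For generative flow networks, a Markovian flow is known to be
determined by its total mass and its backward transitions
\citep[Proposition~18]{Bengio2023}; \citet{Morozov2025} treat graphs with
cycles. The same linear algebra is older in the tracing of electric power
\citep{Bialek1996,Achayuthakan2010}. The \emph{variational} description
obtains the rule from an optimization problem. \citet{Zimmermann2026} recover
the $\alpha\beta$ rule from an equilibrium of an entropy-regularized game.
The main theorem of \citet[Theorem~3.3]{GibaruNyiri2026} identifies LRP, for
any signed reference with nonzero column sums, as the unique conservative flow
of least conditional relative entropy. Their proof is the only one of this
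theorem that we know.

This paper simplifies that proof. Gibaru and Nyiri translate zero entropy into
implicit equations on the edges, and then establish uniqueness, existence and
global conservation by three separate arguments. We parametrize the flows of
zero entropy by one free number per node. There are then exactly as many
nontrivial constraints as unknowns, and one triangular system replaces the
three arguments. The original proof is already elementary, and the saving is
in the number of steps. The tools are classical: the system is the nodal
equation of the Markovian literature, and the entropy estimate is the usual
proof of Gibbs' inequality \citep[see][Chapter~2, for this
inequality]{CoverThomas2006}, applied to all the edges at once.

Section~\ref{sec:networks} recalls the active graph and its admissible flows.
Section~\ref{sec:projection} states the theorem, illustrates the method,
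compares the two proofs and examines the hypotheses.
Section~\ref{sec:conclusion} concludes. The proofs, which invoke no result
from the works above, are in Appendix~\ref{app:proofs}.

\section{Feed-forward networks and their relevance flows}
\label{sec:networks}

We first recall the graph on which the problem is posed
(Section~\ref{sec:setting}), and then write its constraints as a single
equation (Section~\ref{sec:flows}). The notions are those of
\citet{GibaruNyiri2026}.

\subsection{Setting}
\label{sec:setting}

A feed-forward Filippov network is carried by a finite directed acyclic graph
with edge weights $w_{u,v}$. At an input $x$, each admissible branch selection
$\kappa\in\mathcal M(x)$, that is, each consistent choice of a branch of the
operator at every node, assigns a real value $x_v$ to every node $v$. How
these values are computed plays no role below.

The \emph{active graph} $G=(V,E)$ retains the outputs and the nodes of nonzero
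value, together with the edges $(u,v)$ between them whose contribution
$z_{u,v}:=w_{u,v}x_u$ is nonzero. We write $V=I\sqcup H\sqcup O$ for its
inputs (bias nodes included), hidden nodes and outputs. An isolated node of
the network is counted as an output. We use only that $G$ is finite and
acyclic, that no edge enters $I$, and that no edge leaves $O$.

\subsection{Admissible flows}
\label{sec:flows}

A \emph{flow} is any $\pi\in\mathbb R^E$, viewed as a $V\times V$ matrix that
vanishes off $E$. Its inflow and its absolute inflow at $v$ are
\[
    m_v(\pi):=\sum_u\pi_{u,v},\qquad n_v(\pi):=\sum_u|\pi_{u,v}| .
\]

\begin{definition}
    \label{def:admissible}
    Fix $o\in O$, and let $b\in\mathbb R^V$ be equal to $x_o$ at $o$ and to
    $0$ elsewhere. The \emph{node relevances} of a flow $\pi$ are
    $\mu_v(\pi):=b_v+\sum_w\pi_{v,w}$, the nodes outside $V$ having relevance
    $0$. The flow is \emph{admissible}, written $\pi\in\mathcal A_o$, if
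    \begin{equation}
        \label{eq:admissible}
        m_v(\pi)=\mu_v(\pi)\qquad\text{for every }v\in V\setminus I .
    \end{equation}
\end{definition}

Equation~\eqref{eq:admissible} prescribes zero divergence at the hidden nodes,
inflow $x_o$ at $o$, and inflow $0$ at the other outputs. The admissible flows
and their relevances are therefore those of
\citet[Definition~3.1]{GibaruNyiri2026}.

\section{The Entropic Projection as a Triangular System}
\label{sec:projection}

\subsection{The projection theorem}
\label{sec:theorem}

As usual, $0\log(0/c):=0$ for $c\ge0$, and $a\log(a/0):=+\infty$ for $a>0$.

\begin{definition}
    \label{def:entropy}
    For a reference $\rho\in\mathbb R^E$, let
    $\tilde\rho_v:=\sum_u\rho_{u,v}$ and
    \[
        K_{u,v}:=\frac{\rho_{u,v}}{\tilde\rho_v},\qquad
        \bar K_{u,v}:=\frac{|\rho_{u,v}|}{n_v(\rho)}
        =\frac{|K_{u,v}|}{n_v(K)}
        \qquad\text{if }\tilde\rho_v\neq0,
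    \]
    with $K_{u,v}=\bar K_{u,v}:=0$ otherwise. A flow $\pi$ is
    \emph{sign-coherent} if there are signs $\sigma_v\in\{-1,1\}$ such that
    $\sigma_v\pi_{u,v}K_{u,v}\ge0$ on every edge. Its \emph{conditional
    relative entropy} is then
    \begin{equation}
        \label{eq:entropy}
        \mathcal H(\pi\|K):=\sum_{v:\,n_v(\pi)\neq0}n_v(\pi)\,
        \mathrm{KL}\Bigl(\frac{|\pi_{\cdot,v}|}{n_v(\pi)}\,\Big\|\,
        \bar K_{\cdot,v}\Bigr)
        =\sum_{(u,v)\in E}|\pi_{u,v}|
        \log\frac{|\pi_{u,v}|}{n_v(\pi)\bar K_{u,v}} .
    \end{equation}
    For any other flow, $\mathcal H(\pi\|K):=+\infty$.
\end{definition}

\begin{theorem}[Gibaru and Nyiri]
    \label{thm:main}
    Fix $x$, $\kappa\in\mathcal M(x)$ and $o\in O$, and let
    $\rho\in\mathbb R^E$ satisfy $\tilde\rho_v\neq0$ on $H\cup\{o\}$.

    \smallskip\noindent
    (i) The function $\mathcal H(\cdot\|K)$ has exactly one minimizer
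    $\pi^\ast$ on $\mathcal A_o$, and $\mathcal H(\pi^\ast\|K)=0$.

    \smallskip\noindent
    (ii) With $\mu:=\mu(\pi^\ast)$, one has $\pi^\ast_{u,v}=K_{u,v}\mu_v$ on
    $E$, and $\mu=b+K\mu$, that is,
    \[
        \mu_o=x_o,\qquad
        \mu_{o'}=0\quad(o'\in O\setminus\{o\}),\qquad
        \mu_u=\sum_{v:\,u\to v}K_{u,v}\mu_v\quad(u\in V\setminus O).
    \]

    \smallskip\noindent
    (iii) The output is conserved: $\sum_{i\in I}\mu_i=x_o$.

    \smallskip\noindent
    (iv) If the node values and the reference are the same for every
    selection, then, writing $\mu^\kappa$ for the relevances along $\kappa$,
    each relevance set
    $\operatorname{co}\{\mu^\kappa_u:\kappa\in\mathcal M(x)\}$ is a single
    point.
\end{theorem}
The proof is given in Appendix~\ref{proof:main}.

No sign is imposed on $\rho$ or on $x_o$. When their denominators are nonzero,
the references $z$, $z^+$ and
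$\alpha z^+_{u,v}/m_v(z^+)+\beta z^-_{u,v}/m_v(z^-)$, where
$z^\pm:=\max(\pm z,0)$ and $\alpha+\beta=1$, turn (ii) into LRP$_0$,
LRP$_{z^+}$ and LRP$_{\alpha,\beta}$
\citep[Corollary~3.4]{GibaruNyiri2026}.

\subsection{One unknown per node}
\label{sec:method}

The proof rests on the flows $\pi^t_{u,v}=K_{u,v}t_v$, obtained by multiplying
each column of $K$ by an arbitrary real number. They are exactly the flows of
zero entropy. With $t_v=0$ at the zero columns, $\pi^t$ has inflows $t$ and
relevances $b+Kt$, and admissibility equates these two vectors off the inputs.

Take for instance $x_h=\operatorname{ReLU}(3x_{i_1}-x_{i_2})$ and
$x_o=2x_h-x_{i_1}$ at $x=(1,1)$, so that $x_o=3$. On the edges $(i_1,h)$,
$(i_2,h)$, $(h,o)$, $(i_1,o)$, the reference of LRP$_0$ is $z=(3,-1,4,-1)$.
The flows of zero entropy and their constraints are
\[
    \pi^t=\bigl(\tfrac32t_h,\,-\tfrac12t_h,\,\tfrac43t_o,\,-\tfrac13t_o\bigr),
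    \qquad
    \begin{pmatrix}1&-\frac43\\0&1\end{pmatrix}
    \begin{pmatrix}t_h\\t_o\end{pmatrix}
    =\begin{pmatrix}0\\3\end{pmatrix}.
\]
Hence $(t_h,t_o)=(4,3)$ and $\pi^\ast=(6,-2,4,-1)$. The inputs receive $5$ and
$-2$, whose sum is $x_o$.

Table~\ref{tab:comparison} compares the two proofs. The factor $t_v$ already
occurs in the original one, as $\sigma_vc_v$, where it is at once eliminated
in favor of $m_v(\pi)$. Keeping it as the unknown makes the system square and
removes the need to argue in both directions. The back substitution that
solves this system is the LRP pass itself.

\begin{table}[ht]
    \centering
    \caption{The steps of \citet[Appendices~B.1 and~B.2]{GibaruNyiri2026} and
    their counterparts in Appendix~\ref{proof:main}.}
    \label{tab:comparison}
    \small
    \begin{tabular}{l p{7.2cm} p{5.2cm}}
        \toprule
        & original proof & present proof\\
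        \midrule
        zero entropy & Gibbs' inequality, then a discussion by cases at each
        node, leading to the equations $\pi_{u,v}=K_{u,v}m_v(\pi)$
        & one comparison of $\pi$ with a flow $\pi^t$, in \eqref{eq:gibbs}\\
        uniqueness & induction along the graph
        & the system \eqref{eq:system}\\
        existence & converse check that the recursive flow is admissible and
        solves these equations & the same system\\
        conservation & a separate proposition on all admissible flows
        & the coordinate sum \eqref{eq:sum}\\
        \bottomrule
    \end{tabular}
\end{table}

Two ingredients remain, each used once, and the statement requires both. When
the inputs feed $o$ directly, $x_o=1$ and $\rho$ is a positive probability
vector, the theorem is Gibbs' inequality with its equality case. Without
acyclicity, the theorem is false. Indeed, take $x_o=1$ and the five edges of
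references
\[
    \rho_{i,h}=-1,\qquad\rho_{h',h}=2,\qquad
    \rho_{i,h'}=\rho_{h,h'}=\tfrac12,\qquad\rho_{h,o}=1 .
\]
Then $K=\rho$, and the constraints on $\pi^t$ are $t_o=1$, $t_{h'}=2t_h$ and
$t_h=\frac12t_{h'}+t_o$, which have no solution.

\subsection{Vanishing denominators and cycles}
\label{sec:hypotheses}

The proof also shows exactly how far each hypothesis can be relaxed. Let
$N:=\{v\in V:\tilde\rho_v\neq0\}$, and let $K_N$ be the $N\times N$ block of
$K$.

\begin{corollary}
    \label{cor:hypotheses}
    (i) Let $G$ be acyclic and $\rho$ arbitrary. Let $\mu$ be the solution of
    $\mu=b+K\mu$, and $D:=(H\cup\{o\})\setminus N$. Then
    \[
        \sum_{i\in I}\mu_i=x_o-\sum_{v\in D}\mu_v ,
    \]
    and conclusions (i)--(iii) of Theorem~\ref{thm:main} hold if and only if
    $\mu$ vanishes on $D$.

    \smallskip\noindent
    (ii) Allow cycles in $G$, and assume $H\cup\{o\}\subseteq N$. These
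    conclusions hold if and only if $\mathrm{Id}-K_N$ is invertible.
\end{corollary}
The proof is given in Appendix~\ref{proof:hypotheses}.

A vanishing denominator is thus harmless precisely when its node receives zero
net relevance. The sum over $D$ is the loss that
\citet[Section~3.4]{GibaruNyiri2026} observe for LRP$_{z^+}$ at the residual
sums of ConvNeXt-Tiny.

\section{Conclusion}
\label{sec:conclusion}

The entropic characterization of relevance propagation follows from one scalar
inequality and one triangular system. The entropy confines the flow to the
column rescalings of the kernel, and conservation fixes the scales. The second
step sees the entropy only through its zero set, so that any non-negative cost
vanishing on exactly the same flows selects the same rule. The method does not
cover the Sinkhorn rule of \citet{GibaruNyiri2026}, a different problem whose
minimum is in general positive.

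\appendix

\section{Proofs for Section~\ref{sec:projection}: The Entropic Projection as a
Triangular System}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{proof:main}

The columns of $K$ indexed by $N=\{v:\tilde\rho_v\neq0\}\subseteq V\setminus I$
sum to $1$, and the others are zero. For $t\in\mathbb R^N$, extended by $0$ to
$V$, let $\pi^t_{u,v}:=K_{u,v}t_v$. This flow is sign-coherent and its nonzero
columns normalize, in absolute value, to those of $\bar K$, so
$\mathcal H(\pi^t\|K)=0$.

A flow $\pi$ of finite entropy is sign-coherent and vanishes wherever $K$
does. Choose $t_v:=\sigma_vn_v(\pi)/n_v(K)$ on $N$. Then
$|\pi^t_{u,v}|=n_v(\pi)\bar K_{u,v}$, the flows $\pi$ and $\pi^t$ have the
same absolute inflows, and $\pi_e\pi^t_e\ge0$ on every edge $e$. For
$a,c\ge0$, we have $a\log(a/c)\ge a-c$, strictly unless $a=c$: this is
$\log s\le s-1$ at $s=c/a$, and is immediate if $ac=0$. Hence
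\begin{equation}
    \label{eq:gibbs}
    \mathcal H(\pi\|K)=\sum_{e\in E}|\pi_e|\log\frac{|\pi_e|}{|\pi^t_e|}
    \ \ge\ \sum_{e\in E}\bigl(|\pi_e|-|\pi^t_e|\bigr)=0,
\end{equation}
strictly unless $\pi=\pi^t$. Every flow outside the family $(\pi^t)$ thus has
positive entropy, and (i) amounts to showing that exactly one $\pi^t$ is
admissible.

The flow $\pi^t$ has inflows $t$ and relevances $\mu=b+Kt$. By hypothesis, a
non-input node outside $N$ is an output other than $o$, where both are $0$.
So \eqref{eq:admissible} reads
\begin{equation}
    \label{eq:system}
    t_v-\sum_{w\in N}K_{v,w}\,t_w=b_v\qquad(v\in N).
\end{equation}
In a topological order, this square system is triangular with unit diagonal.
It has exactly one solution, which proves (i). For this solution, $\mu=t$ off
$I$, and no edge enters $I$, which gives (ii). Since $t$ vanishes on $I$ and
the columns of $K$ in $N$ sum to $1$,
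\begin{equation}
    \label{eq:sum}
    \sum_{i\in I}\mu_i=\sum_{v\in V}(b+Kt-t)_v=\sum_{v\in V}b_v=x_o ,
\end{equation}
which is (iii). Finally, $G$, $b$ and $K$ depend only on the node values and
on the reference, whence (iv). \hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor:hypotheses}}
\label{proof:hypotheses}

The first two paragraphs of Appendix~\ref{proof:main} use neither acyclicity
nor the hypothesis on $\rho$. Moreover, $\pi^t$ determines $t$, its vector of
inflows. In both cases, Theorem~\ref{thm:main}(i) therefore holds if and only
if exactly one $t$ makes $\pi^t$ admissible, and its parts (ii) and (iii) then
follow as above.

In case (i), let $t$ be the unique solution of \eqref{eq:system}. The vector
$b+Kt$ agrees with $t$ on $N$, so it is the solution $\mu$ of the triangular
system $\mu=b+K\mu$. The only nontrivial constraints on $\pi^t$ besides
\eqref{eq:system} are $\mu_v=0$ for $v\in D$, which gives the criterion. The
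vector $b+Kt-t$ equals $\mu$ on $I\cup D$ and $0$ elsewhere, and its
coordinates add up to $x_o$ as in \eqref{eq:sum}, which gives the identity.

In case (ii), admissibility of $\pi^t$ is still the square system
\eqref{eq:system}. It has exactly one solution if and only if its matrix
$\mathrm{Id}-K_N$ is invertible. \hfill$\blacksquare$

\end{document}
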